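# Characterization of Smoothness Classes by Deep Rectifier Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which approximation rates of deep ReLU and RePU networks survive a change of coordinates. Neither the depth nor the size of the weights is restricted. For every bounded function $f$, the worst $L^p$ error of networks with $n$ weights over all $C^1$-small deformations of $f$ is equivalent, up to an exponentially small term, to a modulus of smoothness of $f$ on the best graded mesh with $n^2$ cells. Hence, for $\gamma<1/d$, networks attain the rate $2\gamma$ in all $C^1$ coordinates if and only if adaptive finite elements attain the rate $\gamma$. For unbounded functions we derive Besov regularity on the critical embedding line, which gives a converse to a theorem of Ali and Nouy. We also find the exact rate after a generic $C^k$ change of coordinates. An algebraic rate for a bounded function survives all $C^\infty$ changes of coordinates if and only if the function has positive Besov smoothness.

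## 1. Introduction

Deep neural networks (NNs) now compete with splines, wavelets and finite elements as a tool of numerical approximation. The theory of the older tools has two halves. Direct theorems derive a convergence rate from smoothness, and inverse theorems recover the smoothness from the rate. Together they say exactly which functions a tool is good for.

For deep NNs the first half is well developed, see the survey [11]. The second half fails in its classical form. Describing the functions that deep NNs approximate at a given rate is one of the main problems discussed there.

### Contribution

In this work, we show that inverse theorems, and in fact exact characterizations, hold once the rate is required not to depend on the coordinate system. We first recall the closest results. Throughout, complexity means the number $n$ of nonzero weights, and rate $\gamma$ means error $O(n^{-\gamma})$.

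In [1], Ali and Nouy showed that rectifier networks of at most logarithmic depth approximate the Besov space $B^\alpha_\tau(L^\tau)$ on the critical line $1/\tau=\alpha/d+1/p$ at every rate below $\alpha/d$. For RePU networks the rate $\alpha/d$ itself is attained. In [22], it was shown for Hölder classes that unrestricted depth doubles the rate. This was extended to Besov spaces strictly above the critical line in [19, 20], see also [18]. The matching lower bounds use the pseudo-dimension, an idea that goes back to [16]. They concern the worst function in a ball and give no information about a prescribed function.

In [14], it was shown that the approximation classes of networks of unbounded depth are not embedded in any Besov space of positive smoothness. Inverse estimates were obtained there for bounded depth in one variable. In [9], it was shown that some nowhere differentiable functions, such as the Takagi function, are approximated exponentially fast.

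These examples rely on exact self-similarity. A model class for images or physical fields, however, should tolerate small deformations, cf. [17]. We prove that on every uniformly bounded class with this property, networks with $n$ weights perform like a classical first-order method on an adaptive mesh with $n^2$ cells. The comparison holds function by function and has no logarithmic factors. To our knowledge, no inverse theorem of this kind was known for networks of unrestricted depth.

The main difficulty is that $f$ is arbitrary. The test functions for a lower bound cannot be designed freely and must be found among the deformations of $f$. They also have to carry one bit for each cell of an optimal mesh, including the cells that only serve to locate a small feature.

### Outline

We fix the framework in Sections 1.1 and 1.2 and summarize the results in Section 1.3. Section 2 collects what we need about networks, and Section 3 what we need about Besov spaces and meshes. In Section 4 we prove the direct and inverse estimates, and then the main results, Theorems 4.7–4.9.

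### Notation and Terminology

We work on the torus $\mathbb T^d$ and identify functions on it with periodic functions on $\mathbb R^d$ and with functions on $[0,1)^d$. Errors are measured in $L^p=L^p(\mathbb T^d)$, $1\le p<\infty$. We write $|x|$ for the maximum norm. Lipschitz constants and norms of derivatives refer to this norm. The constants in $\lesssim$ and $\sim$ may depend on fixed parameters such as $d,p,r,k,\theta$, but never on $f$, $n$ or $N$.

Cubes are axis-parallel with side $\ell(Q)\le1$. We write $aQ$ for the concentric open cube of side $a\ell(Q)$, $B(x,\rho)$ for $\{y:|y-x|\le\rho\}$, and $\operatorname{avg}$ for a mean value. The oscillation of $f$ on a set $D$ is
$$e(D)=e(f,D):=\inf_{c\in\mathbb R}\int_D|f-c|^p .$$
For disjoint sets $D_i\subset D$ we have $\sum_ie(D_i)\le e(D)$.

**Definition 1.1 (Deformations).** For $k\in\mathbb N\cup\{\infty\}$, let $\mathrm{Diff}^k$ be the group of $C^k$ diffeomorphisms of $\mathbb T^d$ of the form $\mathrm{id}+v$ with $v\in C^k(\mathbb T^d,\mathbb R^d)$. It is a Baire space in the $C^k$ topology, and a property is *generic* if it fails only on a meager set. For finite $k$ and $0<\theta\le1/2$, set
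$$\mathcal G^k_\theta:=\Big\{\mathrm{id}+v:\ v\in C^\infty(\mathbb T^d,\mathbb R^d),\ \max_{0\le j\le k}\|D^jv\|_\infty\le\theta\Big\}.$$

**Definition 1.2 (Adaptive Modulus).** A *mesh function* is a map $h:\mathbb T^d\to(0,1/4]$ with Lipschitz constant at most $1/4$. Its *size* is $N(h):=\int(4h)^{-d}$. For $f\in L^p$, set
$$G_h(x):=\Big(\operatorname*{avg}_{y\in B(x,h(x))}|f(y)-f(x)|^p\Big)^{1/p},\qquad \omega(f,h):=\|G_h\|_p .$$
For $k\in\mathbb N$ the power $h^k$ is again a mesh function, and we define
$$\mu_k(f,N):=\inf\{\omega(f,h^k):\ N(h)\le N\},\qquad N\ge1 .$$

Thus $h$ is the local width of a graded mesh with about $N(h)$ cells. For constant $h$, the quantity $\omega(f,h)$ is the usual averaged modulus of continuity.

### 1.1. Neural Networks

We use the model of [1, 14]. A network alternates affine maps with componentwise activations. Each activation is the identity or $\rho_r(t)=\max\{0,t\}^r$, where $r\in\mathbb N$ is fixed. The case $r=1$ is the ReLU and the case $r\ge2$ the RePU. We denote by $\Sigma_n$ the restrictions to $[0,1)^d$ of all scalar networks whose matrices have at most $n$ nonzero entries in total. The depth, the biases and the magnitude of the weights are free.

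### 1.2. Approximation Classes

For a family $\mathcal H$ of functions, set
$$E(f,\mathcal H):=\inf_{g\in\mathcal H}\|f-g\|_p,\qquad E^k_\theta(f,\mathcal H):=\sup_{\phi\in\mathcal G^k_\theta}E(f\circ\phi,\mathcal H).$$
If $\operatorname{Lip}(v)\le1/2$, then $\mathrm{id}+v$ is bi-Lipschitz with Jacobian in $[2^{-d},2^d]$. By density of continuous functions, $f\circ\phi$ depends continuously in $L^p$ on $\phi$ under uniform convergence with bounded bi-Lipschitz constants. Mollifying $v$, we see that $E^1_\theta$ does not change if all Lipschitz fields with $\|v\|_\infty\le\theta$ and $\operatorname{Lip}(v)\le\theta$ are allowed. We call such fields *admissible*.

A sequence $(a_n)$ has *order* $(\gamma,q)$, where $\gamma>0$ and $0<q\le\infty$, if $(2^{j\gamma}a_{2^j})_{j\ge0}\in\ell^q$. The class $A^\gamma_q(\Sigma)$ consists of the $f\in L^p$ for which $E(f,\Sigma_n)$ has order $(\gamma,q)$. For fixed $\theta$, the *stable class* $\widetilde A^\gamma_q(\Sigma)$ is defined in the same way with $E^1_\theta(f,\Sigma_n)$.

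We compare these with the classes $A^\gamma_q(\mathcal W)$ and $A^\gamma_q(\mathcal F)$ of two classical tools. Here $\mathcal W_N$ is the set of $N$-term wavelet sums. The set $\mathcal F_N$ consists of the continuous periodic functions that are multilinear on each cell of some partition into at most $N$ dyadic cubes. These are adaptive finite elements, cf. [4].

Finally, let $\operatorname{rate}(f)$ be the supremum of all $\gamma\ge0$ with $E(f,\Sigma_n)=O(n^{-\gamma})$. Let $\beta_k(f)$ be the supremum of all $\beta\ge0$ with $\mu_k(f,N)=O(N^{-\beta})$, and put $\beta_\infty:=\sup_k\beta_k$.

### 1.3. Main Result

For every $r$ and $\theta$ there is a constant $C$ such that, for all bounded $f$ and all $n$,
$$
\begin{aligned}
E^1_\theta(f,\Sigma_{Cn})&\le C\,\mu_1(f,n^2),\\
\mu_1(f,Cn^2)&\le C\,\big(E^1_\theta(f,\Sigma_n)+2^{-n}\|f\|_\infty\big).
\end{aligned}\tag{1.1}
$$
Taking suprema over $f$ determines the network error on any uniformly bounded model class that is stable under small deformations. Table 1 lists our results on approximation classes next to the known ones.

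| Functions | Statement | Reference |
|---|---|---|
| $B^\alpha_\tau(L^\tau)$, critical line | every rate below $\alpha/d$ | [1] |
| Besov spaces strictly above the line | rate $2\alpha/d$ | [19, 20] |
| $A^\gamma_q(\Sigma)$ | no embedding into a Besov space | [14] |
| bounded, $\gamma<1/d$ | $f\in\widetilde A^{2\gamma}_q(\Sigma)\iff f\in A^\gamma_q(\mathcal F)$ | Theorem 4.7 |
| $L^p$, $p>1$ | $\widetilde A^{2\alpha/d}_\tau(\Sigma)\subset B^\alpha_\tau(L^\tau)$, critical line | Theorem 4.8 |
| bounded, generic $\phi\in\mathrm{Diff}^k$ | $\operatorname{rate}(f\circ\phi)=\min\{\operatorname{rate}(f),2\beta_k(f)\}$ | Theorem 4.9 |

*Table 1. Direct and inverse results for deep rectifier networks.*

The factor two comes from unrestricted depth. For polylogarithmic depth it disappears, and the rates of [1] characterize the critical Besov scale up to smoothness one, see Theorem 4.8 (ii).

## 2. Preliminaries on Rectifier Networks

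We use the usual calculus of compositions and parallelizations of networks [14], together with two further facts.

First, a product of a fixed number of bounded inputs can be computed to accuracy $2^{-J}$ with $O(J)$ ReLU weights [21].

Second, the $(r-1)$-th difference quotient of $\rho_r/r!$ tends uniformly to $\rho_1$. Hence a network with $n$ weights that uses both $\rho_1$ and $\rho_r$ is a uniform limit of elements of $\Sigma_{Cn}$. We may therefore use ReLU neurons in all upper bounds.

The *pseudo-dimension* of a family $\mathcal H$ is the largest $m$ for which there are pairs $(x_i,y_i)_{i\le m}$ such that the patterns $(\mathbf 1_{g(x_i)>y_i})_{i\le m}$, $g\in\mathcal H$, exhaust $\{0,1\}^m$. The following counting argument is that of [13].

**Lemma 2.1 (Growth).** *There is a constant $A$ such that $\mathcal H=\Sigma_n$ satisfies, for all $m\ge2$ and all pairs $(x_i,y_i)$,*
$$\#\{(\mathbf 1_{g(x_i)>y_i})_{i\le m}:\ g\in\mathcal H\}\le2^{An(n+\log_2m)}.\tag{2.1}$$
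*For every family of measurable functions satisfying (2.1), the following hold with some $V\sim n^2$.*

1. *Its pseudo-dimension is at most $V$.*
2. *The truncations of its members to $[-1,1]$ have a $2^{-n}$-net in $L^p$ with at most $2^V$ elements.*

*Proof.* Neurons without incoming weights can be absorbed into biases. What remains is one of $2^{O(n\log(n+1))}$ labeled graphs, with at most $n+1$ neurons and $P\le2n+1$ parameters. Fix the graph. For each input $x_i$ and each choice of the inactive neurons, every pre-activation is a polynomial in the parameters of degree at most $D=(r+1)^{n+1}$. At the output we subtract $y_i$. The signs of these at most $s=m(n+1)2^{n+1}$ polynomials determine the pattern. By Warren's theorem, in the form given in [13], there are at most $(8eDs/P)^P$ sign vectors. This proves (2.1).

If all patterns occur, then $m\le An(n+\log_2m)$, so $m\lesssim n^2$.

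Now take $M\ge2$ truncations with mutual $L^p$ distances at least $2^{-n}$. A uniformly random point $(x,y)\in\mathbb T^d\times(-1,1)$ distinguishes a given pair of them with probability at least $2^{-p(n+1)}$. So some $m=\lceil2^{p(n+1)+1}\ln M\rceil$ points distinguish all pairs. Then (2.1) gives $\log M\lesssim n^2+n\log\log(M+2)$, and hence $\log M\lesssim n^2$. A maximal separated set is the required net. ∎

Neither (2.1) nor the pseudo-dimension changes if all members of $\mathcal H$ are composed with one fixed bijection of $\mathbb T^d$.

**Lemma 2.2 (Independent Perturbations).** *Let $\mathcal H$ have pseudo-dimension at most $V$, where $V\ge1$. Let $D_1,\dots,D_M$ be disjoint, let $u_i^0,u_i^1\in L^p(D_i)$, and let $\Delta>0$. Suppose that for each $\sigma\in\{0,1\}^M$ some $g_\sigma\in\mathcal H$ satisfies $\sum_i\|u_i^{\sigma_i}-g_\sigma\|_{L^p(D_i)}^p\le\Delta^p$. Then, with $\lambda=\Delta^p/V$,*
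$$\sum_i\min\{\|u^0_i-u^1_i\|^p_{L^p(D_i)},\lambda\}\lesssim\Delta^p .$$

*Proof.* Merge the sets into groups in which the terms on the left add up to a number in $[\lambda,2\lambda)$. The remainder contributes less than $\lambda$. It therefore suffices to prove $M\lesssim V$ when $\|u_i^0-u_i^1\|^p\ge\lambda$ for all $i$.

Draw $x_i\in D_i$ with density proportional to $|u_i^0-u_i^1|^p$. Guess $\sigma_i$ by comparing $g_\sigma(x_i)$ with the midpoint of $u_i^0(x_i)$ and $u_i^1(x_i)$. A wrong guess implies $|u_i^0-u_i^1|\le2|u_i^{\sigma_i}-g_\sigma|$ at $x_i$. So the expected number of wrong guesses is at most $2^p\Delta^p/\lambda=2^pV$. Fix points for which this bound holds on average over $\sigma$.

By Sauer's lemma, for $M\ge V$ there are at most $(eM/V)^V$ possible vectors of guesses. A Hamming ball of radius $M/4$ has probability at most $e^{-M/8}$. If $M/V$ exceeds an absolute constant, the balls around all vectors of guesses cover at most half of $\{0,1\}^M$. In that case $M/8\le2^pV$. ∎

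## 3. Besov Spaces and Adaptive Meshes

### 3.1. Besov Spaces and Wavelets

Besov spaces are defined by moduli of smoothness, as in [1]. For $0<\alpha<1$,
$$|f|^\tau_{B^\alpha_\tau(L^\tau)}\sim\iint\frac{|f(x)-f(y)|^\tau}{|x-y|^{d+\alpha\tau}}\,dx\,dy,\tag{3.1}$$
so these spaces are invariant under bi-Lipschitz maps. On the critical line, the embedding into $L^p$ shows that $e(Q)^{\tau/p}$ is bounded by a constant times the same integral over $Q\times Q$, uniformly over cubes $Q$. For these facts see [10, 12].

Fix a periodized, compactly supported orthonormal wavelet basis. Its smoothness and number of vanishing moments are assumed to exceed the Besov orders under consideration. Let $c_\nu(f)$ be the coefficients of $f$ when the wavelets are normalized in $L^p$.

**Theorem 3.1 ($N$-term Approximation [7, 10]).** *Let $1<p<\infty$, $\gamma>0$ and $1/\tau=\gamma+1/p$. Then $f\in A^\gamma_q(\mathcal W)$ if and only if $(c_\nu(f))$ lies in the Lorentz space $\ell^{\tau,q}$. Moreover, $A^\gamma_\tau(\mathcal W)=B^{\gamma d}_\tau(L^\tau)$.*

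### 3.2. Dyadic Partitions

A *grid* is the system of half-open dyadic cubes of $\mathbb T^d$, shifted by a vector in $\{0,1/3\}^d$. Its cubes of side $2^{-j}$ form *level* $j$. The sets $2^{-j}\mathbb Z$ and $1/3+2^{-j}\mathbb Z$ are at distance $2^{-j}/3$. Hence every cube of side less than $2^{-j}/3$ lies in a level $j$ cube of some grid.

Within a fixed grid, a *tree* is a set of cubes that contains all ancestors of its members. A *ring* is a difference $I\setminus J$ of two cubes $J\subsetneq I$. A ring is connected if $d\ge2$, and it consists of at most two intervals if $d=1$. The following splitting procedure comes from [8].

**Lemma 3.2 (Splitting).** *Suppose that some cubes and rings of a grid are called heavy, and that the heavy cubes form a finite tree $T$. Suppose also that every disjoint family of heavy sets has at most $M$ members, where $M\ge1$. Then $\mathbb T^d$ has a partition into $O(M)$ cubes and rings, none of them heavy.*

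*Proof.* We may assume $T\ne\emptyset$. The tree has at most $M$ minimal cubes, and so fewer than $M$ cubes with several children in $T$. Select the children outside $T$ of all these cubes.

The other cubes of $T$ form at most $2M$ maximal chains $Q_0\supset\dots\supset Q_{m-1}$. For such a chain, let $Q_m$ be the child of $Q_{m-1}$ in $T$. Starting with $i=0$, find the first $j>i$ for which $Q_i\setminus Q_j$ is heavy. Select $Q_i\setminus Q_{j-1}$, if it is nonempty, and the siblings of $Q_j$. Then restart with $i=j$. If there is no such $j$, select what is left of $Q_i\setminus Q_m$. The heavy rings found in this way are disjoint, so there are at most $M$ restarts in total. ∎

### 3.3. Mesh Functions

**Lemma 3.3 (Mesh Calculus).** *Let $h$ be a mesh function and $f\in L^p$.*

(i) *For $F\ge0$ we have $\int\operatorname{avg}_{B(x,h(x))}F\,dx\sim\int F$. In particular, $\omega(f,h)\lesssim\|f\|_p$.*

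(ii) *If $|x-y|\le h(x)$, then $|f(x)-f(y)|\lesssim G_h(x)+G_h(y)$.*

(iii) *If $\phi$ is bi-Lipschitz, then $\mu_k(f\circ\phi,CN)\le C\mu_k(f,N)$, where $C$ depends on the bi-Lipschitz constant.*

(iv) *There is a dyadic partition $\mathcal P_h$ with $O(N(h))$ cells such that $8\ell(Q)\le h\le17\ell(Q)$ on each cell $Q$. The sides of touching cells differ by a factor of at most two.*

(v) *For each finite partition $\mathcal P$ into cubes of one grid there is a mesh function $h_{\mathcal P}$ of size $O(\#\mathcal P)$ with $h_{\mathcal P}\le\ell(Q)/4$ on each cell $Q$.*

(vi) *Suppose every grid has a partition $\mathcal P$ into at most $N$ cubes with $\sum_{Q\in\mathcal P}e(Q)\le\varepsilon^p$. Then $\mu_1(f,CN)\le C\varepsilon$.*

*Proof.* (i) For $|t|\le1$, the map $x\mapsto x+h(x)t$ is bi-Lipschitz with Jacobian in $[3/4,5/4]$. Change variables and average over $t$.

(ii) We have $h(y)/h(x)\in[3/4,5/4]$. The cubes $B(x,h(x))$ and $B(y,h(y))$ therefore share a fixed fraction of their volumes. Average $|f(x)-f(z)|+|f(z)-f(y)|$ over their intersection.

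(iii) Let $L=\max\{1,\operatorname{Lip}(\phi)\}$ and $h'=(h\circ\phi)/L$. Then $N(h')\lesssim N(h)$. Moreover, $|x-y|\le h'(x)^k$ implies $|\phi(x)-\phi(y)|\le h(\phi(x))^k$. Apply (ii) to $h^k$, and then (i).

(iv) Take the maximal dyadic cubes with $8\ell(Q)\le\inf_Qh$. The parent of such a cube violates this condition, which gives $h\le17\ell(Q)$ on $Q$. Thus each cell contributes at least a constant to $N(h)$. The sides of touching cells have ratio at most $17/8$, hence at most two.

(v) Set $4h_{\mathcal P}(x)=\min_{Q\in\mathcal P}(\ell(Q)+\operatorname{dist}(x,Q))$. Let $n_j$ be the number of level $j$ cubes that contain a cell. Then $|\{4h_{\mathcal P}\le2^{-j}\}|\le3^d2^{-jd}n_j$. Hence $N(h_{\mathcal P})\lesssim\sum_jn_j\le2\#\mathcal P$.

(vi) Let $h=\frac13\min_{\mathcal P}h_{\mathcal P}$, where the minimum is over the given partitions. For each $x$, the cube $B(x,h(x))$ lies in a cube of side at most $12h(x)$ of some grid. It therefore lies in the cell containing $x$ of the corresponding partition. Let $g_{\mathcal P}$ be a best piecewise constant approximation of $f$ on $\mathcal P$, and set $F=\sum_{\mathcal P}|f-g_{\mathcal P}|^p$. Then $G_h(x)^p\lesssim F(x)+\operatorname{avg}_{B(x,h(x))}F$, and (i) applies. ∎

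For low rates, $\mu_1$ describes the finite element classes. The proof is a standard Jackson–Bernstein argument.

**Lemma 3.4 (Finite Elements).** *Let $0<\gamma<1/d$. Then $f\in A^\gamma_q(\mathcal F)$ if and only if $\mu_1(f,N)$ has order $(\gamma,q)$.*

*Proof.* Let $\varphi_{j,z}$ be the multilinear hat functions at the nodes $z$ of level $j$. Write
$$P_jf=\sum_z\big(\operatorname{avg}_{B(z,2^{-j})}f\big)\varphi_{j,z},\qquad P_jf-P_{j-1}f=\sum_zd_{j,z}\varphi_{j,z}.$$
Given a mesh function $h$, put $h'=h/12$. Let $g$ be the sum of $P_0f$ and those terms $d_{j,z}\varphi_{j,z}$ for which $2^{-j}\ge h'(z)$.

Fix $x$ and choose $i$ with $2h'(x)\le2^{-i}<4h'(x)$. Among the hats that do not vanish at $x$, all with $j\le i$ are kept, and none with $j\ge i+3$. So $g(x)-f(x)$ is a combination, with bounded coefficients, of boundedly many averages of $f-f(x)$. These are taken over subcubes of $B(x,h(x))$ of comparable size. Thus $|f-g|\lesssim G_h$. Also, $g$ is multilinear on the cells of $\mathcal P_{h'}$. This proves $E(f,\mathcal F_{CN})\lesssim\mu_1(f,N)$.

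Conversely, let $u$ be continuous and multilinear on the cells of a partition $\mathcal P$, and let $h\le s\,h_{\mathcal P}$. We integrate $\nabla u$ along segments, change variables as in Lemma 3.3 (i), and use the inverse inequality on each cell. This gives
$$\omega(u,h)\lesssim\|h\nabla u\|_p\lesssim s\|u\|_p.$$
Take best approximations $g_i\in\mathcal F_{2^i}$. The function $g_0$ is constant, and $g_i-g_{i-1}$ is multilinear on a partition $\mathcal P_i$ with at most $2^{i+1}$ cells. Fix $\gamma<\kappa<1/d$ and set $h=\min_{1\le i\le m}2^{-\kappa(m-i)}h_{\mathcal P_i}$. Then $N(h)\lesssim\sum_i2^{\kappa d(m-i)}2^i\lesssim2^m$, and
$$\mu_1(f,C2^m)\lesssim\sum_{i=0}^m2^{-\kappa(m-i)}E(f,\mathcal F_{2^i}).$$
The discrete Hardy inequality completes the proof. ∎

## 4. Direct and Inverse Estimates under Changes of Coordinates

### 4.1. Direct Estimates

We encode a piecewise polynomial by walking through its mesh and storing only the corrections between neighboring cells. Codes of this kind appear in [15] for uniform meshes, and adaptive codes appear in [5, 6]. The network reads the code by bit extraction, as in [3, 19, 22].

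**Lemma 4.1 (Piecewise Polynomial Complexity).** *Let $\mathcal P$ be a dyadic partition of $[0,1)^d$ in which the sides of touching cells differ by a factor of at most two. For $Q\in\mathcal P$, let $P_Q$ be a polynomial of degree less than $k$, let $c_Q\ge1$, and let $\epsilon_Q=a\,\ell(Q)^s$, where $a>0$ and $s\in\mathbb R$. Assume that $\sum_Qc_Q\le n^2$ and that*
$$\|P_Q-P_{Q'}\|_{L^\infty(Q)}\le(c_Q+c_{Q'})\,\epsilon_Q$$
*whenever $Q$ and $Q'$ touch in $\mathbb R^d$.*

*Then there are polynomials $\widetilde P_Q$ with $\|P_Q-\widetilde P_Q\|_{L^\infty(Q)}\lesssim\epsilon_Q$ and the following property. Outside a set of arbitrarily small measure, a ReLU network with $O(n)$ weights maps $x\in Q=z+\ell[0,1)^d$ to the local coordinate $\xi=(x-z)/\ell$, the number $\epsilon_Q$, and the coefficients of $\widetilde P_Q$ in the variable $\xi$. The constants depend only on $d,k,s$.*

*Proof.* Call a cube or ring heavy if it is not contained in one cell and the numbers $c_Q$ of the cells inside it add up to more than $n$. Lemma 3.2 yields $O(n)$ blocks. Each block is a single cell or a union of cells with $\sum c_Q\le n$. If $d=1$, we split the rings into intervals, so that all blocks are connected.

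Consider a machine with state $(\xi,\epsilon,y)$, where $y$ is the coefficient vector of a polynomial in $\xi$. It has the following instructions:

- replace $\xi$ by $\xi\pm e_i$, where $e_i$ is a coordinate vector;
- replace $(\xi,\epsilon)$ by $(2\xi,2^{-s}\epsilon)$ or by $(\xi/2,2^s\epsilon)$;
- add $\pm\epsilon$ to one entry of $y$;
- copy the state to the output if $\xi\in(0,1)^d$;
- do nothing.

In the first two types, $y$ is also transformed so that the polynomial is unchanged as a function of $x$. Apart from copying, every instruction is a fixed affine map of the state.

In each block, choose a spanning tree of the graph of touching cells, and walk through it using each edge twice. We maintain the following invariant. At the cell $Q$, the variable $\xi$ is the local coordinate of $Q$, we have $\epsilon=\epsilon_Q$, and each entry of $y$ is within $\epsilon_Q$ of the corresponding coefficient of $P_Q$.

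Passing to the coordinates of a neighbor $Q'$ takes $O(1)$ instructions. By equivalence of norms on polynomials, $O(c_Q+c_{Q'})$ corrections then restore the invariant. At the first visit to each cell we issue the copy instruction, which defines $\widetilde P_Q$. The graph has bounded degree. Hence each block has a program of length $L=O(n)$, independent of $x$.

Number the instructions $0,\dots,B-1$, and store the program as $\pi=\sum_{i=1}^L\pi_iB^{-i}$. The digit $\pi_1$ is found by comparing $\pi$ with the numbers $j/B-B^{-L}/2$. It is then removed by the map $\pi\mapsto B\pi-\pi_1$.

Comparisons, and products of a bit $b$ with a number $t$, are realized by
$$\mathbf 1_{t>0}=\frac{\rho_1(t)-\rho_1(t-\eta)}\eta\quad(|t|\ge\eta),$$
$$bt=\rho_1(t+Kb-K)-\rho_1(-t+Kb-K)\quad(|t|\le K).$$
With $O(n)$ weights, the network finds the block containing $x$ and loads its program and initial state. Each of the $L$ steps then needs $O(1)$ weights. For large $K$ and small $\eta$, the computation is exact unless a coordinate of $x$ is within $\eta$ of a multiple of the smallest side length. ∎

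**Lemma 4.2 (Direct Estimates).**

(i) *For $f\in L^p$ we have $E(f,\Sigma_{Cn})\le C\mu_1(f,n^2)$.*

(ii) *For $f\in L^\infty$, $k\in\mathbb N$ and $\phi\in\mathrm{Diff}^k$, with $C$ depending also on $\phi$,*
$$E(f\circ\phi,\Sigma_{Cn})\le C\big(E(f,\Sigma_n)+\mu_k(f,n^2)+2^{-n}\|f\|_\infty\big).$$

*Proof.* Let $h$ be a mesh function with $N(h)\le n^2$.

(i) Let $\varepsilon>\omega(f,h)$. For $Q\in\mathcal P_h$ set
$$P_Q=\operatorname{avg}_Qf,\qquad\epsilon_Q=\varepsilon\,(n^2|Q|)^{-1/p},\qquad c_Q=C\Big(1+n^2\varepsilon^{-p}\int_QG_h^p\Big).$$
Then $\sum c_Q\lesssim n^2$. Lemma 3.3 (ii) applies to any two points in equal or touching cells. It gives $\|f-P_Q\|_{L^p(Q)}\lesssim\|G_h\|_{L^p(Q)}$ and
$$|P_Q-P_{Q'}|\lesssim\operatorname{avg}_QG_h+\operatorname{avg}_{Q'}G_h.$$
Since $\operatorname{avg}_QG_h\le c_Q\epsilon_Q/C$, Lemma 4.1 applies for large $C$, with $n$ replaced by a multiple of $n$. The resulting step function is within $O(\varepsilon)$ of $f$, because $\sum_Q|Q|\epsilon_Q^p\lesssim\varepsilon^p$. We truncate the output of the network at $\max_Q|\widetilde P_Q|$. The exceptional set then contributes arbitrarily little.

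(ii) The set $\{h<2^{-J}\}$ has measure at most $4^dn^22^{-Jd}$. So, for a suitable $J\sim n$, we may replace $h$ by $\max\{h,2^{-J}\}$ at the price of adding $O(2^{-n}\|f\|_\infty)$ to $\omega(f,h^k)$.

Let $h'=c\,h\circ\phi$ with a small constant $c$. On $\mathcal P_{h'}$, apply Lemma 4.1 to the Taylor polynomials of degree $k-1$ of the components of $\phi$, with $\epsilon_Q=\ell(Q)^k$ and $c_Q=O(1)$. Evaluating the resulting polynomials to accuracy $\min_Q\epsilon_Q$ costs $O(J)$ further weights. We obtain a network $\Psi$ with $O(n)$ weights such that $|\Psi-\phi|\lesssim\epsilon_Q$ on $Q$, outside an arbitrarily small set. The constant in this bound does not depend on $c$.

For $|t|\le1$, the function $\Psi_t=\Psi+\epsilon_Qt$ is a network of the same order of size. If $c$ is small, then, as $t$ varies, $\Psi_t(x)$ ranges over a subcube of $B_x:=B(\phi(x),h(\phi(x))^k)$ of comparable size. For $g\in\Sigma_n$, extended periodically, we conclude that
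$$\operatorname*{avg}_{|t|\le1}|f(\phi(x))-g(\Psi_t(x))|^p\lesssim G_{h^k}(\phi(x))^p+\operatorname{avg}_{B_x}|f-g|^p .$$
By Lemma 3.3 (i), the integral of the right side is $O(\omega(f,h^k)^p+\|f-g\|_p^p)$.

Reducing $\Psi_t$ modulo one takes $O(1)$ comparisons. They are exact outside a set of pairs $(x,t)$ of arbitrarily small measure. Truncating the final output at $\|f\|_\infty$ makes all exceptional sets negligible. Some value of $t$ then gives the claim. ∎

### 4.2. Inverse Estimates

The first step is to show that the oscillation of $f$ on a cube can be detected by a deformation supported in that cube.

**Lemma 4.3 (Packing).** *Let $f\in L^p$, and let $\mathcal H$ have pseudo-dimension at most $V$, where $V\ge1$. Let $\Delta>E^1_\theta(f,\mathcal H)$ and $\lambda=\Delta^p/V$. Then every family of disjoint cubes $D_i$, dyadic or not, satisfies*
$$\sum_i\min\{e(D_i),\lambda\}\lesssim\Delta^p.\tag{4.1}$$
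*If $d\ge2$, the family may also contain rings.*

*Proof.* We claim that each cube $Q$ carries an admissible field $v$, vanishing outside $Q$, with
$$\|f\circ(\mathrm{id}+v)-f\|^p_{L^p(Q)}\gtrsim e(Q).\tag{4.2}$$
Sums of such fields over disjoint cubes are admissible. So (4.1) for cubes follows from (4.2) and Lemma 2.2.

To prove (4.2), rescale to $Q=(-1,1)^d$ and let $\psi(x)=x-\theta(1-|x|)x$. This is a homeomorphism of $Q$ that fixes the boundary, and $\operatorname{Lip}(\psi-\mathrm{id})\le\theta$. Its Jacobian at $|x|=s$ equals
$$(1-\theta(1-s))^{d-1}(1+\theta(2s-1)).$$
This is at least $1+\theta/2$ outside a cube $Q_0=B(0,s_0)$, where $s_0=s_0(d,\theta)\in(0,1)$.

Let $u=f-c$, where $c$ is the best constant on $Q_0$. We write $u=(f-f\circ\psi)+u\circ\psi$ on $Q\setminus Q_0$ and obtain
$$\|u\|_{L^p(Q)}\le e(Q_0)^{1/p}+\|f-f\circ\psi\|_{L^p(Q)}+(1+\theta/2)^{-1/p}\|u\|_{L^p(Q)}.$$
The last term can be absorbed on the left. Next, dividing segments in $Q_0$ into a fixed number of equal steps gives
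$$e(Q_0)\le\frac1{|Q_0|}\iint_{Q_0\times Q_0}|f(x)-f(y)|^p\lesssim\sup_{|t|\le\theta(1-s_0)}\|f(\cdot+t)-f\|^p_{L^p(Q_0)}.$$
Each of these translations agrees on $Q_0$ with $\mathrm{id}+t\chi$, where $\chi$ is a cutoff vanishing outside $Q$ and $\operatorname{Lip}(t\chi)\le\theta$. So either $\psi$ or one of these maps satisfies (4.2).

Now let $d\ge2$. It suffices to find, in each ring $R$, disjoint cubes whose oscillations add up to at least a fixed multiple of $e(R)$. Write $R=Q_0\setminus Q_m$, where $Q_{i+1}$ is a child of $Q_i$. Set $A_i=Q_i\setminus Q_{i+1}$ for $i<m$, and $A_m=\emptyset$.

The set $A_i\cup A_{i+1}$ is a face-connected union of at most $4^d$ cubes of side $\ell(Q_i)/4$. Add the cubes of the same size centered at their common faces. Comparing mean values on overlapping cubes shows that one cube $W_i$ of this collection satisfies $e(W_i)\gtrsim e(A_i\cup A_{i+1})$. Telescoping the mean values over the sets $A_j$ gives
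$$\|f-\operatorname{avg}_{A_0}f\|_{L^p(A_i)}\lesssim\sum_{j\le i}2^{-(i-j)d/p}e(W_j)^{1/p}.$$
By Young's inequality, $e(R)\lesssim\sum_je(W_j)$. The cubes with even $j$ are disjoint, and so are those with odd $j$. One of these two families is as required. ∎

Inequality (4.1) limits the number of significant features of $f$. It does not limit the number of cells needed to locate them. For that we move the features, at all scales simultaneously.

**Lemma 4.4 (Inverse Estimates).** *Let $\mathcal H$ satisfy (2.1), and let $\|f\|_\infty\le1$.*

(i) *We have $\mu_1(f,Cn^2)\le C\big(E^1_\theta(f,\mathcal H)+2^{-n}\big)$.*

(ii) *If $k\in\mathbb N$, $\Delta>E^k_\theta(f,\mathcal H)$ and $J=\log_2(2+n/\Delta)$, then $\mu_k(f,CJ^2n^2)\le CJ^{1/p}\Delta$.*

*Proof of (i).* Take $V\sim n^2$ from Lemma 2.1, and set
$$\Delta=E^1_\theta(f,\mathcal H)+2^{1-n},\qquad\lambda=\Delta^p/V.$$
Fix a grid. By Lemma 3.3 (vi), it is enough to find a partition into $O(V)$ of its cubes with total oscillation $O(\Delta^p)$.

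*Step 1: pruning.* The cubes with $e(Q)>\lambda$ form a finite tree $T$, which we may assume nonempty. By (4.1), $T$ has $O(V)$ minimal cubes, and the maximal cubes outside $T$ have total oscillation $O(\Delta^p)$. Define $\kappa(Q)=0$ for $Q\notin T$, and
$$\kappa(Q)=\min\Big\{e(Q),\ \lambda+\sum_{Q'\text{ child of }Q}\kappa(Q')\Big\}\quad\text{for }Q\in T.$$
Starting from the root, split a cube exactly when it lies in $T$ and $\kappa(Q)<e(Q)$. Then $\kappa(\mathbb T^d)$ equals $\lambda$ times the number of splits, plus the total oscillation of the final cells that lie in $T$. It therefore remains to prove $\kappa(\mathbb T^d)\lesssim\Delta^p$.

There are numbers $w_Q$, $Q\in T$, such that
$$0\le w_Q\le\lambda,\qquad\sum_{P\subset Q}w_P\le e(Q)\quad(Q\in T),\qquad\sum_{Q\in T}w_Q=\kappa(\mathbb T^d).\tag{4.3}$$
To construct them, proceed upward through $T$. Give $Q$ the value $\lambda$. If the total over $Q$ and its descendants exceeds $e(Q)$, scale all these values down by a common factor until it equals $e(Q)$. At that moment the total is $\kappa(Q)$.

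When we estimate $\sum w_Q$, we may discard any $O(V)$ cubes, since they contribute $O(\lambda V)=O(\Delta^p)$.

*Step 2: all but $O(V)$ cubes are isolated.* Fix $b=2^m\ge4+16/\theta$. Call $Q\in T$ *isolated* if $\ell(Q)\le1/(4b)$ and every cube of $T$ of the same level that meets $2bQ$ lies in $\overline{3Q}$.

Let $Z$ be the set of centers of the minimal cubes of $T$. Then $\#Z\lesssim V$, and every cube of $T$ contains a point of $Z$. Choose nested sets $Z_0\subset Z_1\subset\cdots$, where $Z_j$ is a maximal $2^{-j}$-separated subset of $Z$.

Suppose $Q\in T$ has side $\ell=2^{-j}\le1/(4b)$ and is not isolated. Then there are $z\in Z\cap Q$ and $z'\in Z$ with $\ell\le|z-z'|\le(b+2)\ell$. They lie within $\ell/4$ of two distinct points of $Z_{j+2}$, whose distance is less than $2b\ell$. One of these two points is not in $Z_{j-m-1}$, and we charge $Q$ to it.

Each point is charged from at most $m+3$ levels, and by $O(b^d)$ cubes per level. Only $O(1)$ cubes have side larger than $1/(4b)$. This proves the assertion.

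*Step 3: nested deformations.* Sort the isolated cubes by their level modulo $m$ and their integer position modulo $b$. This gives $O(1)$ classes, so it suffices to bound $\sum w_Q$ over one class $\mathcal I$.

For distinct cubes of $\mathcal I$ of the same level, the cubes $bQ$ are disjoint. Suppose that $P,Q\in\mathcal I$, that $\ell(P)<\ell(Q)$, and that $bP$ meets $bQ$. Then $b\ell(P)\le\ell(Q)$, so the ancestor of $P$ at the level of $Q$ meets $2bQ$. By isolation,
$$P\subset\overline{3Q}\quad\text{and}\quad bP\subset4Q.\tag{4.4}$$
In particular, the sets $bQ\setminus4Q$, $Q\in\mathcal I$, are disjoint.

Put $t_Q=4\ell(Q)e_1$ and $W_Q=4Q+t_Q$. Since $W_Q\subset bQ\setminus4Q$, inequality (4.1) applies to the cubes $W_Q$. After discarding the $O(V)$ cubes with $e(W_Q)>\lambda$, we have
$$\sum_{Q\in\mathcal I}e(W_Q)\lesssim\Delta^p.\tag{4.5}$$

Let $\chi_Q$ be a cutoff that equals one on $4Q$, vanishes outside $bQ$, and has Lipschitz constant $2/((b-4)\ell(Q))$. For $\sigma\in\{0,1\}^{\mathcal I}$ define
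$$\psi_\sigma=\mathrm{id}+\sum_{Q\in\mathcal I}\sigma_Qt_Q\chi_Q,\qquad F_\sigma=f\circ\psi_\sigma^{-1}.$$
The gradients of the cutoffs are supported on disjoint sets, up to null sets. Hence $\operatorname{Lip}(\psi_\sigma-\mathrm{id})\le8/(b-4)\le\theta/2$. At each point at most one cube per level contributes, so $\|\psi_\sigma-\mathrm{id}\|_\infty\le2/b\le\theta$. It follows that $\psi_\sigma^{-1}-\mathrm{id}$ is admissible.

*Step 4: separation.* We claim that
$$\sum_{Q:\,\sigma_Q\ne\sigma'_Q}w_Q\lesssim\|F_\sigma-F_{\sigma'}\|_p^p+\Delta^p.\tag{4.6}$$
Among the cubes at which $\sigma$ and $\sigma'$ differ, consider one for which $bQ$ is maximal under inclusion. Suppose, say, that $\sigma_Q=1$ and $\sigma'_Q=0$.

By (4.4), the larger cubes of $\mathcal I$ contribute a constant vector $a$ on $bQ$. By maximality, this vector is the same for $\sigma$ and $\sigma'$. The identity plus the contributions of the smaller cubes inside $bQ$ is a homeomorphism that fixes the complement of $4Q$. It therefore maps $4Q$ onto itself. Consequently,
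$$Y_Q:=\psi_\sigma(4Q)=a+W_Q=\psi_{\sigma'}(W_Q),$$
and $\psi_{\sigma'}$ is a translation on $W_Q$. Thus $e(F_\sigma,Y_Q)\ge2^{-d}e(f,4Q)$, while $e(F_{\sigma'},Y_Q)=e(f,W_Q)$. This gives
$$e(4Q)\lesssim\|F_\sigma-F_{\sigma'}\|^p_{L^p(Y_Q)}+e(W_Q).$$

The case $\sigma_Q=0$, $\sigma'_Q=1$ is symmetric. In both cases $Y_Q\subset\psi_\sigma(bQ)$, so the sets $Y_Q$ of different maximal cubes are disjoint.

Finally, (4.3), (4.4) and the superadditivity of $e$ give
$$\sum_{P\in\mathcal I:\ bP\subset bQ}w_P\le e(4Q).$$
Summing over the maximal cubes and using (4.5) proves (4.6).

*Step 5: counting.* All $F_\sigma$ are bounded by one. By Lemma 2.1, they lie within distance $\Delta$ of a set of at most $2^V$ functions. So there is a set $\mathcal A\subset\{0,1\}^{\mathcal I}$ of probability at least $2^{-V}$ on which $\|F_\sigma-F_{\sigma'}\|_p\le2\Delta$.

Fix $\sigma\in\mathcal A$ and let $S=\sum_{Q\in\mathcal I}w_Q$. For uniformly random $\sigma'$, Hoeffding's inequality and $w_Q\le\lambda$ give
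$$\mathbb P\Big(\sum_{Q:\,\sigma_Q\ne\sigma'_Q}w_Q\le S/4\Big)\le e^{-S/(8\lambda)}.$$
If $S>8\lambda V$, this is less than $2^{-V}$. Then some $\sigma'\in\mathcal A$ lies outside this event, and (4.6) yields $S\lesssim\Delta^p$. Otherwise $S\le8\Delta^p$. This proves (i).

*Proof of (ii).* Again let $\lambda=\Delta^p/V$. For $j\ge1$, let $G_j$ be the function $G_h$ for the constant $h=c\,2^{-jk}$, where $c>0$ is small. For a dyadic cube $Q$ of level $j$, set $a(Q)=\int_QG_j^p$.

There is a vector $t_Q$ with $|t_Q|\le c\,2^{-jk}$ and $\|f(\cdot+t_Q)-f\|^p_{L^p(Q)}\ge a(Q)$. Multiply it by a smooth cutoff that equals one on $Q$ and is supported in $2Q$. For small $c$, the resulting field has $C^k$ norm at most $\theta$. Level $j$ splits into $2^d$ classes with disjoint cubes $2Q$, so Lemma 2.2 gives
$$\sum_{\ell(Q)=2^{-j}}\min\{a(Q),\lambda\}\lesssim\Delta^p.$$

Call $Q$ *bad* if $a(Q)>\lambda$, and *good* otherwise. Each level has $O(V)$ bad cubes. Since $a(Q)\le2^p|Q|$, there are none beyond some level $J_0\sim J$. Set
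$$\varrho(x)=\min\Big\{1,\ \min_{Q\text{ bad}}\big(\ell(Q)+\operatorname{dist}(x,Q)\big)\Big\},\qquad h=c\varrho/8.$$
Each bad cube contributes $O(J)$ to $N(h)$, so $N(h)\lesssim J^2V$.

Let $F$ be the sum of the functions $G_j^p\mathbf 1_Q$ over the good cubes $Q$ of all levels $j\le J_0+3$. Then $\int F\lesssim J\Delta^p$. Given $x$, choose $j$ with $\varrho(x)/8<2^{-j}\le\varrho(x)/4$. All level $j$ cubes within $2^{-j}$ of $x$ are good, and $h(x)^k\le c\,2^{-jk}$. Lemma 3.3 (ii) therefore gives
$$G_{h^k}(x)^p\lesssim F(x)+\operatorname{avg}_{B(x,h(x)^k)}F.$$
Integrate and use Lemma 3.3 (i). ∎

On the critical line functions need not be bounded. There we use the packing inequality alone.

**Lemma 4.5 (Wavelet Decay).** *Let $1<p<\infty$ and $f\in L^p$. For $i\ge0$, let $\mathcal H_i$ have pseudo-dimension $O(2^i)$. If $(2^{i\gamma}E^1_\theta(f,\mathcal H_i))_i\in\ell^q$, then $f\in A^\gamma_q(\mathcal W)$.*

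*Proof.* Assign to each nonconstant basis function a cube $Q_\nu$ of some grid that contains its support and has comparable size. Each cube is used $O(1)$ times, and
$$|c_\nu(u)|\lesssim|Q_\nu|^{1/p-1}\inf_c\int_{Q_\nu}|u-c|.\tag{4.7}$$
Fix one grid. Let $c(u)$ be the sequence of coefficients assigned to it, and let $c^*(u)$ be its decreasing rearrangement. By Theorem 3.1, we must show that $c(f)\in\ell^{\tau,q}$, where $1/\tau=\gamma+1/p$.

Let $\mathcal S_N$ consist of the linear combinations of $N$ indicators of cubes of this grid. If $d=1$, we allow arbitrary intervals.

Apply Lemma 4.3 with $V\sim2^i$ and $\Delta_i=E^1_\theta(f,\mathcal H_i)+2^{-2i\gamma}$. Call a cube or ring heavy if its oscillation exceeds $\lambda$. For $d=1$, call a ring heavy if this holds for one of its intervals. Lemma 3.2 then produces $g_i\in\mathcal S_{C2^i}$ with
$$\|f-g_i\|_p^p\lesssim V\lambda=\Delta_i^p.$$

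We need two estimates for coefficient sequences. The first is
$$c_N^*(u)\lesssim N^{-1/p}\|u\|_p.\tag{4.8}$$
Indeed, let $Mu$ be the dyadic maximal function. If $|c_\nu(u)|>t$, then $|Q_\nu|^{-1}\lesssim(Mu/t)^p$ on $Q_\nu$. Summing a geometric series at each point, we get
$$\#\{\nu:|c_\nu(u)|>t\}=\int\sum_{|c_\nu(u)|>t}|Q_\nu|^{-1}\mathbf 1_{Q_\nu}\lesssim t^{-p}\|Mu\|_p^p\lesssim t^{-p}\|u\|_p^p.$$

The second is the Bernstein inequality
$$\|c(g)\|_{\ell^s}\lesssim N^{1/s-1/p}\|g\|_p,\qquad g\in\mathcal S_N,\quad0<s\le1.\tag{4.9}$$
For a grid cube $I$, the coefficient $c_\nu(\mathbf 1_I)$ vanishes unless $Q_\nu\supsetneq I$. Hence (4.7) gives $\|c(\mathbf 1_I)\|_{\ell^s}\lesssim|I|^{1/p}$, and the same bound follows for rings. It also holds for an interval $I$ when $d=1$. In that case each level has $O(1)$ nonzero coefficients, of size $O(\min\{|Q_\nu|^{1/p},|Q_\nu|^{1/p-1}|I|\})$.

Moreover, $g\in\mathcal S_N$ is constant on the pieces of a partition into $O(N)$ such sets. This is clear for $d=1$. For $d\ge2$, apply Lemma 3.2, calling a set heavy if $g$ is not constant on it. A heavy set either contains one of the $N$ generating cubes $K$, or is a ring $I\setminus J$ with $J\subsetneq K\subsetneq I$. In both cases it contains more than half of $K$, so at most $N$ heavy sets can be disjoint. The $s$-triangle inequality and Hölder's inequality now give (4.9).

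Choose $s<\min\{1,\tau\}$, and put $g_{-1}=0$ and $\Delta_{-1}=\|f\|_p$. Apply (4.8) to $f-g_m$, and (4.9) to the differences $g_i-g_{i-1}$. This yields
$$2^{m/\tau}c^*_{2^{m+1}}(f)\lesssim\Big(\sum_{i=-1}^m\big[2^{-(m-i)(1/s-1/\tau)}\,2^{i\gamma}\Delta_i\big]^s\Big)^{1/s}.$$
By the discrete Hardy inequality, the right side is in $\ell^q$. ∎

The last lemma passes from the worst deformation to a generic one.

**Lemma 4.6 (Uniformity).** *Let $f\in L^p$, $k\in\mathbb N\cup\{\infty\}$ and $\gamma>0$, and let $(\mathcal H_n)$ be families of functions. Suppose that $E(f\circ\phi,\mathcal H_n)=O(n^{-\gamma})$ for a nonmeager set of $\phi\in\mathrm{Diff}^k$. Then there are $\phi_0\in\mathrm{Diff}^k$, $\theta>0$ and $k'\in\mathbb N$, with $k'=k$ if $k$ is finite, such that*
$$E^{k'}_\theta(f,\mathcal H_n\circ\phi_0^{-1})=O(n^{-\gamma}).$$

*Proof.* For $M\in\mathbb N$, the set of $\phi$ with $E(f\circ\phi,\mathcal H_n)\le Mn^{-\gamma}$ for all $n$ is closed. One of these sets has an interior point $\phi_0$. For suitable $k'$ and $\theta$, it contains $\psi\circ\phi_0$ for all $\psi\in\mathcal G^{k'}_\theta$. Change variables by $\phi_0$. ∎

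### 4.3. Characterization

The estimates above now combine to give the main results.

**Theorem 4.7 (Characterization).** *Let $1\le p<\infty$, $r\in\mathbb N$, $0<\theta\le1/2$ and $f\in L^\infty$.*

(i) *The estimates (1.1) hold with $C=C(d,p,r,\theta)$.*

(ii) *For $0<\gamma<1/d$ and $0<q\le\infty$,*
$$f\in\widetilde A^{2\gamma}_q(\Sigma)\iff f\in A^\gamma_q(\mathcal F).$$

(iii) *Let $0<\gamma<1/d$. If $f\in A^\gamma_\infty(\mathcal F)$, then $f\circ\phi\in A^{2\gamma}_\infty(\Sigma)$ for every $\phi\in\mathrm{Diff}^1$. If $f\notin A^\gamma_\infty(\mathcal F)$, then $f\circ\phi\notin A^{2\gamma}_\infty(\Sigma)$ for generic $\phi\in\mathrm{Diff}^1$.*

*Proof.* The first estimate in (1.1) follows from Lemma 4.2 (i) and Lemma 3.3 (iii). The second follows from Lemma 4.4 (i) by homogeneity. Together with Lemma 3.4, they give (ii).

The first half of (iii) follows from Lemmas 3.4, 3.3 (iii) and 4.2 (i). For the second half, suppose that $f\circ\phi\in A^{2\gamma}_\infty(\Sigma)$ on a nonmeager set. The families $\Sigma_n\circ\phi_0^{-1}$ of Lemma 4.6 satisfy (2.1). So Lemma 4.4 (i) gives $\mu_1(f,N)=O(N^{-\gamma})$, and Lemma 3.4 gives $f\in A^\gamma_\infty(\mathcal F)$. ∎

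**Theorem 4.8 (Inverse Embeddings).** *Let $1<p<\infty$ and $r\in\mathbb N$. Write $B^\alpha$ for the critical space $B^\alpha_\tau(L^\tau)$, where $1/\tau=\alpha/d+1/p$.*

(i) *For all $\gamma>0$ and $0<q\le\infty$ we have $\widetilde A^{2\gamma}_q(\Sigma)\subset A^\gamma_q(\mathcal W)$. In particular,*
$$\widetilde A^{2\alpha/d}_\tau(\Sigma)\subset B^\alpha .$$

(ii) *Let $\Sigma'_n\subset\Sigma_n$ consist of the networks of depth at most $2+\log^2n$. For $0<\alpha\le1$ and $f\in L^p$, the following are equivalent:*

- *$f\in B^s$ for all $0<s<\alpha$;*
- *$f\circ\phi\in A^{s/d}_\infty(\Sigma')$ for all $0<s<\alpha$ and all $\phi\in\mathrm{Diff}^1$.*

*Proof.* For (i), apply Lemma 4.5 to $\mathcal H_i=\Sigma_{2^{\lfloor i/2\rfloor}}$, and then Theorem 3.1.

In (ii), the spaces $B^s$ are invariant under $\mathrm{Diff}^1$ by (3.1). By [1, Lemma 4.2], their members are approximated at every rate below $s/d$ with depth $O(\log n)$. So the first condition implies the second.

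Conversely, a fixed architecture with $O(n)$ parameters and depth $L$ has pseudo-dimension $O(nL^2+nL\log n)$, see [2, 3]. By Sauer's lemma, the same bound holds for the union of $2^{O(n\log n)}$ architectures. Hence $\Sigma_n'$ has pseudo-dimension $n^{1+o(1)}$. Given $s<\alpha$, choose $s'\in(s,\alpha)$ and apply Lemma 4.6 with the rate $s'/d$. Lemma 4.5 then applies with $\gamma=s/d$ and every $q$, and Theorem 3.1 gives $f\in B^s$. ∎

**Theorem 4.9 (Smooth Changes of Coordinates).** *Let $1\le p<\infty$, $r\in\mathbb N$ and $f\in L^\infty$.*

(i) *For $k\in\mathbb N\cup\{\infty\}$ and every $\phi\in\mathrm{Diff}^k$,*
$$\operatorname{rate}(f\circ\phi)\ge\min\{\operatorname{rate}(f),\,2\beta_k(f)\}.$$
*Equality holds for generic $\phi$.*

(ii) *If $f\in B^s_\infty(L^p)$ for some $s>0$, then $f\in A^\gamma_q(\Sigma)$ implies $f\circ\phi\in A^\gamma_q(\Sigma)$ for all $\gamma$, $q$ and all $\phi\in\mathrm{Diff}^\infty$. If $f$ lies in no such Besov space, then $\operatorname{rate}(f\circ\phi)=0$ for generic $\phi\in\mathrm{Diff}^\infty$.*

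*Proof.* (i) The inequality follows from Lemma 4.2 (ii).

Suppose that $f\circ\phi$ has rate $\gamma>0$ on a nonmeager set. Lemmas 4.6 and 4.4 (ii) then give
$$\mu_{k'}(f,Cn^2\log^2n)=O(n^{-\gamma}\log^{1/p}n),$$
so $\gamma\le2\beta_k(f)$. Considering rational $\gamma$, we conclude that $\operatorname{rate}(f\circ\phi)\le2\beta_k(f)$ for generic $\phi$.

For such $\phi$, apply the inequality of (i) to $f\circ\phi$ and $\phi^{-1}$. Since $\beta_k(f\circ\phi)=\beta_k(f)$ by Lemma 3.3 (iii), we obtain $\operatorname{rate}(f)\ge\operatorname{rate}(f\circ\phi)$. This proves equality.

(ii) Let $f\in B^s_\infty(L^p)$, where we may assume $s<1$. Constant mesh functions give $\mu_k(f,N)=O(N^{-ks/d})$. Apply Lemma 4.2 (ii) with $k$ so large that $2ks/d>\gamma$.

Conversely, suppose $\beta_k(f)>0$ for some finite $k$. If $N(h)\le N$, then the set $\{h^k<|t|\}$ has measure at most $4^dN|t|^{d/k}$. Applying Lemma 3.3 (ii) on its complement gives
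$$\|f(\cdot+t)-f\|_p\lesssim\mu_k(f,N)+\|f\|_\infty\big(N|t|^{d/k}\big)^{1/p}.$$
The choice $N=|t|^{-d/(2k)}$ shows that $f$ has positive Besov smoothness. So if $f$ has none, then $\beta_\infty(f)=0$, and (i) applies. ∎

Since (1.1) loses no logarithms, it can detect them. We illustrate this on the bounded part of a critical Besov ball.

**Corollary 4.10 (Bounded Functions on the Critical Line).** *Let $0<\alpha<1$ and $1/\tau=\alpha/d+1/p$, and set*
$$K=\{f:\ \|f\|_\infty\le1,\ |f|_{B^\alpha_\tau(L^\tau)}\le1\}.$$
*Then, for $n\ge2$,*
$$\sup_{f\in K}E(f,\Sigma_n)\sim\Big(\frac{\log n}{n^2}\Big)^{\alpha/d}.$$

*Proof.* By (3.1), all deformations in $\mathcal G^1_\theta$ map $K$ into a fixed multiple of $K$. By (1.1), it therefore suffices to show that $\sup_K\mu_1(f,N)\sim(N/\log N)^{-\alpha/d}$.

For $f\in K$, disjoint cubes satisfy $\sum e(Q)^{\tau/p}\lesssim1$, see Section 3.1. Let $\lambda=M^{-p/\tau}$ with $M\ge2$. In each grid, the tree $\{Q:e(Q)>\lambda\}$ has $O(M)$ minimal cubes. Since $e(Q)\le|Q|$, its depth is $O(\log M)$. The maximal cubes outside the tree thus form a partition with $O(M\log M)$ cells and total oscillation $O(\lambda^{1-\tau/p})=O(M^{-\alpha p/d})$. Lemma 3.3 (vi) gives the upper bound.

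For the lower bound, let $M$ be a large $d$-th power. Take $M$ equally spaced bumps of small fixed height and of radius $\rho=M^{-p/(\tau d)}$. Their sum $f$ belongs to $K$ by (3.1). Fix a large constant $A$. If $h>A\rho$ at the center of a bump, then this bump contributes $\gtrsim\rho^d$ to $\omega(f,h)^p$. Otherwise, by the Lipschitz condition, the surrounding cube of side $M^{-1/d}$ contributes $\gtrsim\log(M^{-1/d}/\rho)\sim\log M$ to $N(h)$. Hence, for small $c$,
$$\mu_1(f,cM\log M)\gtrsim(M\rho^d)^{1/p}=M^{-\alpha/d}.\qquad∎$$

**Remark 4.11 (Examples and Scope).** For $0<s\le1$, consider the Takagi-type functions
$$f_s(x)=\sum_{j\ge0}2^{-sj}\operatorname{dist}(2^jx_1,\mathbb Z).$$
Networks approximate them exponentially fast [9]. Hölder continuity gives $\beta_k(f_s)\ge ks/d$. On a dyadic cube of side $\ell$, the function $f_s$ is an affine function plus $\ell^s$ times a rescaled copy of itself. So it has no Besov smoothness above $s$. By Lemma 3.3 (ii), (iv) and Jensen's inequality, also
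$$\omega(f_s,h^k)^p\gtrsim\int h^{ksp}\gtrsim N(h)^{-ksp/d}.$$
Thus a generic $C^k$ change of coordinates turns exponential convergence into $\operatorname{rate}(f_s\circ\phi)=2ks/d$. These functions also show that the factor two in Theorem 4.8 (i) cannot be lowered.

The function $\sum_{j\ge1}j^{-a}\operatorname{dist}(2^jx_1,\mathbb Z)$, with $a>1$, has rate at least $a-1$. Its Fourier coefficient at frequency $2^j$ has size $j^{-a}$, so it has no positive Besov smoothness. By Theorem 4.9, it loses every algebraic rate after a generic $C^\infty$ change of coordinates. In particular, none of the classes $A^\gamma_q(\Sigma)$ is invariant under smooth diffeomorphisms.

The restriction of our characterizations to first-order smoothness is inherent in the question. Higher smoothness is not preserved by $\mathrm{Diff}^1$. Under $\mathrm{Diff}^\infty$, the function $f_1$ keeps every algebraic rate, although it has no smoothness above one. For finite $k\ge2$ we have determined the exponent only, and the case $p=\infty$ is not treated. As in [19, 22], the networks attaining the doubled rate use weights of high precision that depend discontinuously on $f$.
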